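# On the dynamics of multiplicative update rules for weighted nonnegative matrix factorization: monotone descent with chaotic predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the values that unmodified multiplicative update (MU) rules predict for the missing entries of a nonnegative matrix. We prove that, with only two components, these predictions can follow in logarithmic time the orbits of any smooth inward-pointing vector field on a ball, up to an arbitrarily small perturbation of the field. They can therefore oscillate forever or be chaotic while the criterion decreases strictly to its infimum. For a suitably constructed pattern of missing entries, this happens on open sets of positive data and positive initializations, along which the factors are unbounded. The result covers every β-divergence with any exponent in (0, 2).

## 1. Introduction

Nonnegative matrix factorization (NMF) represents a data matrix by a product of two nonnegative factors, most often computed with multiplicative update (MU) rules [1, 2]. In *weighted NMF (WNMF)* each entry has its own weight, and a zero weight marks a missing entry. In applications such as rating prediction [3], the values that the factorization assigns to the missing entries are the purpose of the computation.

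Ozerov, Duong and Chevallier [4] proved that, for separable divergences, monotonicity of MU rules for NMF carries over to arbitrary weights and tensor structures. Hood and Schein [5] recently treated general tensor models with missing data and obtained stationarity of limit points when the factors are kept above a positive floor. Other convergence results concern modified rules [6], regularized criteria [7] or local stability [8]. Gillis and Glineur [9] showed that with missing entries the infimum need not be attained. These works do not say whether a prediction that remains bounded eventually settles down.

One might expect that it does. For analytic criteria, suitable descent methods either converge or escape to infinity [10], and the familiar examples of endless oscillation use specially designed criteria [10, 11] or metrics [12]. Chaos in multiplicative algorithms is known for steps too large to ensure descent [13]. Arbitrary dynamics are known for competing species [14] and for learning in general games [15], where no common criterion is minimized.

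We show that this expectation is wrong. Our contribution has two parts.

- For every smooth divergence and rule satisfying a local stability condition, rank-two WNMF can reproduce an arbitrarily accurate approximation of any smooth inward-pointing flow on a ball (theorem 1). Selected predictions track an exact orbit of the approximating flow for all time, while the criterion decreases to its global infimum. Weights in {0, 1} suffice, and the behavior survives small changes of the data, the nonzero weights and the initialization.
- For the Euclidean distance and particular data, even the approximation of the *observed* entries can fail to converge (theorem 2).

The patterns of missing entries are built for the purpose, and the motion takes place on the time scale log t. One component drifts to infinity in one part of the matrix relative to another. This drift drags the factors along a family of equally good solutions, in a direction that we can prescribe.

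Several tools are borrowed. Repeating rows to imitate weights comes from [4], the rigidity viewpoint from [16, 17], and arithmetic by addition and inversion from [18]. Slow motion along a manifold of minimizers is studied for stochastic gradient descent in [19], and our shadowing step follows an idea found in [20]. We prove the versions that we need.

Section 2 presents the rules and the patterns. Section 3 contains the results, and section 4 concludes.

## 2. Weighted NMF with missing entries

### 2.1. MU rules

Let Ω be the set of observed entries, with data $v_{fn}>0$ and weights $b_{fn}>0$ for $(f,n)\in\Omega$. All other weights are zero. With $\mathbf Z=\{\mathbf W,\mathbf H\}$ and $\hat v_{fn}=\sum_{k=1}^K w_{fk}h_{kn}$, the criterion is

$$C(\mathbf Z)=\sum_{(f,n)\in\Omega}b_{fn}\,d(v_{fn}|\hat v_{fn}).\tag{1}$$

Primes on $d$ denote derivatives in the second argument. Given a decomposition $d'=d'_+-d'_-$ into nonnegative parts and an exponent $\eta>0$, the rules of [4] are

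$$w_{fk}\leftarrow w_{fk}\left(\frac{\sum_n b_{fn}d'_-(v_{fn}|\hat v_{fn})h_{kn}}{\sum_n b_{fn}d'_+(v_{fn}|\hat v_{fn})h_{kn}}\right)^{\eta},\qquad h_{kn}\leftarrow h_{kn}\left(\frac{\sum_f b_{fn}d'_-(v_{fn}|\hat v_{fn})w_{fk}}{\sum_f b_{fn}d'_+(v_{fn}|\hat v_{fn})w_{fk}}\right)^{\eta}.\tag{2}$$

One iteration updates all of $\mathbf W$, recomputes $\hat{\mathbf V}$, and updates all of $\mathbf H$. The following is assumed throughout.

**Assumption A.** The functions $d,d'_+,d'_-$ are $C^\infty$ on $(0,\infty)^2$. Moreover $d(v|v)=0$, $(y-v)\,d'(v|y)\ge0$, and

$$0<\eta\,y\,d''(y|y)<2\,d'_+(y|y)\qquad\text{for all }y>0.\tag{3}$$

For the β-divergence, with $d'_+=y^{\beta-1}$ and $d'_-=vy^{\beta-2}$, this amounts to $0<\eta<2$. Both algorithms of Lee and Seung [1] and the usual Itakura–Saito rules are thus included.

### 2.2. Admissible patterns

From now on $K=2$. We call the vectors $w_f,h_n\in\mathbb R^2$ *rows* and *columns*, and the elements of Ω *edges*.

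An *anchor* has four rows and four columns. On each side their reference values are $e_1=(1,0)$, $e_2=(0,1)$, $a_1=(2,1)$, $a_2=(1,2)$. All pairs are observed except pairs of unit vectors:

$$\begin{bmatrix}W_e\\W_a\end{bmatrix}=\begin{bmatrix}I\\A\end{bmatrix},\qquad [H_e\ \ H_a]=[I\ \ A],\qquad \text{data }\begin{bmatrix}?&A\\A&A^2\end{bmatrix},\qquad A=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

The *core* consists of two anchors and two *cross edges*. These join the rows $a_1,a_2$ of the first anchor to the column $a_1$ of the second. Our patterns have two *parts*, one around each anchor, joined only by the cross edges.

We introduce a parameter $\varepsilon\ge0$ and, on the cross edges only, put

$$\hat v_{fn}=\varepsilon\,w_{f1}h_{1n}+w_{f2}h_{2n}.$$

This defines $C(\mathbf Z,\varepsilon)$ and the corresponding MU rules, in which the cross-edge terms for $k=1$ carry the factor ε. The original problem is $\varepsilon=1$.

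For $s\in\mathbb R^3$, let $s\cdot\mathbf Z$ be obtained by multiplying

- $w_{f1}$ by $e^{s_1}$ and $h_{1n}$ by $e^{-s_1}$ in the first part,
- $w_{f1}$ by $e^{-s_2}$ and $h_{1n}$ by $e^{s_2}$ in the second part,
- $w_{f2}$ by $e^{s_3}$ and $h_{2n}$ by $e^{-s_3}$ everywhere.

The two states

$$(s\cdot\mathbf Z,\ \varepsilon)\qquad\text{and}\qquad(\mathbf Z,\ \varepsilon e^{s_1+s_2})\tag{4}$$

have the same values on Ω, the same products within each part, and the same MU ratios. We may therefore *normalize* the state after every iteration. We require that three entries equal 1: the diagonal of $W_e$ in the first anchor, and the first diagonal entry of $W_e$ in the second. This is only a change of coordinates for the original algorithm, in which ε becomes a variable. Every normalized state with positive entries and $\varepsilon>0$ comes from positive original factors.

Let $x$ range over a closed ball $Q_2\subset(0,\infty)^m$. We add to the first part $m$ *input rows* with reference values $(x_i,1)$, each joined to the column $e_2$. We then repeat the following operation finitely many times.

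*Attachment.* Add a new row (or column) whose reference value is a smooth positive function of $x$. Join it to two existing columns (or rows) of the same part. These two must be linearly independent for every $x$, and their products with the new vector must not depend on $x$.

The result is an *admissible pattern* if every input row has received a further neighbor. The reference products on Ω, taken at $\varepsilon=0$, are positive constants and form the *reference data* $\mathbf V^0$.

The entry between the $i$-th input row and the column $e_1$ of the first anchor is missing, and its reference value is $x_i$. We write $p_t\in\mathbb R^m$ for these $m$ *predictions* after $t$ iterations.

Finally, we split $\mathbf Z=(u,\zeta)$, where ζ consists of the eight entries that vanish in the reference anchors. Near the reference states and data, all numerators and denominators in (2) are positive, even at $\zeta=0$, $\varepsilon=0$. The rules are therefore smooth there.

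## 3. New results on the dynamics of MU rules for WNMF

We first show that attachments can perform arithmetic.

**Lemma 1.** *Consider a positive vector whose entries are rational functions of $x$ with denominators positive on $Q_2$. After finitely many auxiliary attachments, it can be attached to the first part as a row or as a column.*

*Proof:* Let $\mathcal F$ be the set of functions φ such that a positive row $(\varphi+c,1)$ can be obtained for some constant $c$. It contains each $x_i$. It contains 0, because $(1,1)$ can be attached to $e_1,e_2$. In the chains below, each vector is attached to its predecessor and to the unit vector that selects its entry 1. The constant $c$ is large.

The chain

$$(\varphi,1)\to(1,c-\varphi)\to(\varphi+c',1)$$

shows that every shift preserving positivity is available.

Let $\varphi,\psi\in\mathcal F$ and $\lambda\in\mathbb R$. Shift them so that $0<\varphi<\psi$ and $\chi=(1-\lambda)\varphi+\lambda\psi>0$. With $q=1/(\psi-\varphi)$, the column $(q,c-\varphi q)$ has products $c$, $c+1$ and $c+\lambda$ with $(\varphi,1)$, $(\psi,1)$ and $(\chi,1)$. Attach it to the first two, and then attach $(\chi,1)$ to it and to $e_2$. Thus $\mathcal F$ is a vector space.

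For positive $\varphi\in\mathcal F$, the chain

$$(\varphi+1,1)\to\Big(\frac1{\varphi+1},1\Big)\to\Big(1,\frac{\varphi}{\varphi+1}\Big)\to\Big(1,1+\frac1\varphi\Big)\to\Big(c-\frac1\varphi,1\Big)$$

gives $1/\varphi\in\mathcal F$. Since $1/\varphi-1/(\varphi+1)=1/(\varphi^2+\varphi)$, the space $\mathcal F$ is closed under squares, and hence under products. It therefore contains all the rational functions in question.

A positive column $(h_1,h_2)$ with entries in $\mathcal F$ can now be attached to the rows $((c-h_2)/h_1,1)$ and $((c+1-h_2)/h_1,1)$. Rows are obtained from columns in the same way. □

**Lemma 2.** *For an admissible pattern, there is a neighborhood $\mathcal N$ of $(\mathbf V^0,\mathbf 1)$ and a normalized vector $u(x)>0$, smooth in $(x,\mathbf V,\mathbf B)\in Q_2\times\mathcal N$ and equal to the reference at $(\mathbf V^0,\mathbf 1)$, with the following properties at the states $(u,\zeta,\varepsilon)=(u(x),0,0)$.*

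*(a) We have $\nabla_uC=0$. The core does not depend on $x$, all other edges are fitted exactly, and the predictions equal $x$.*

*(b) Let $\mathcal D\subset\mathcal N$ be the open set where $\nabla_\zeta C>0$ entrywise and $\mu:=\partial_\varepsilon C>0$. It contains pairs $(\mathbf V,\mathbf 1)$ arbitrarily close to $(\mathbf V^0,\mathbf 1)$.*

*(c) For $(\mathbf V,\mathbf B)\in\mathcal D$, the common value $C_\infty$ of $C$ at these states is the infimum of (1) over positive factors.*

*Proof:* Dots denote first-order variations. A variation of a reference anchor that preserves its twelve observed products has the form

$$\dot W_a=AE,\qquad\dot H_a=-EA,\qquad\dot W_e=E,\qquad\dot H_e=-E$$

for a $2\times2$ matrix $E$. If $\dot\zeta\ge0$, then $E$ is diagonal. Normalization then gives $E=0$ in the first anchor and $E_{11}=0$ in the second. The cross edges vary by $A(2\dot\varepsilon,-E_{22})^T$, which vanishes only if $\dot\varepsilon=E_{22}=0$.

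Let $C_{\rm core}$ be the contribution of the core edges to $C$. At the reference, its Hessian is $\sum d''\,\dot{\hat v}_{fn}^{\,2}$. Hence

(∗) the Hessian of $C_{\rm core}$ is positive on nonzero normalized variations with $\dot\zeta\ge0$ and $\dot\varepsilon\ge0$.

By compactness, (∗) remains true for nearby states, data and weights.

(a) At $\zeta=0$, $\varepsilon=0$, the implicit function theorem gives a locally unique normalized stationary point of $C_{\rm core}$. By (4) it is stationary in the three normalized entries as well. Each input row is determined by fitting its edge to $e_2$ and prescribing its prediction $x_i$. The attached vectors are then determined in order, each by two independent linear equations. Exactly fitted edges contribute nothing to the gradient.

(b) We prescribe the derivatives $d'(v_{fn}|v^0_{fn})=\lambda R_{fn}$ on the core. This is possible for small $\lambda>0$, since $\partial_vd'(v|y)=-d''(y|y)\ne0$ at $v=y$. Let $\Gamma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and on each anchor take

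$$R_{ea}=\Gamma A^{-1},\qquad R_{ae}=A^{-1}\Gamma,\qquad R_{aa}=-A^{-1}\Gamma A^{-1}.$$

The resulting gradients in $W_a,H_a$ vanish, and those in $W_e,H_e$ equal $\lambda\Gamma$.

Next put $R=1/3$ and $R=-1/6$ on the cross edges at the rows $a_1$ and $a_2$. Subtract the same numbers on the edges $(a_1,e_2)$ and $(a_2,e_2)$ of the first anchor. Since $a_1/3-a_2/6=(1/2,0)$, the only change in $\nabla_{\mathbf Z}C$ is at the zero entry of this column $e_2$, where λ becomes $\lambda/2$. Also $\mu=\lambda$. Thus $u(x)$ is still the reference vector, and the data belong to $\mathcal D$.

(c) Letting $\zeta,\varepsilon\to0$ shows that the infimum is at most $C_\infty$. Conversely, take positive factors with $C_{\rm core}\le C_\infty$. If $\mathcal N$ is small, so is $C_\infty$, and assumption A forces the fitted core entries to be close to $\mathbf V^0$. In each anchor,

$$W_eH_e=(W_eH_a)(W_aH_a)^{-1}(W_aH_e)$$

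is then close to $I$. Nonnegative $2\times2$ factorizations of $I$ are unique up to scaling and permutation. By compactness (scale the columns of $W_e$ to have sum one), each anchor is close to its reference after its own scaling and permutation.

Normalize the first anchor in this way, and let $(q_1,q_2)$ be the column at the cross edges in these coordinates. It is close to $(0,1)$. Now permute and rescale the second anchor separately, so that it is normalized and close to its reference, with this column equal to $(h_1,q_2)$ for some $h_1$. Put $\varepsilon=q_1/h_1$.

This state has the same value of $C_{\rm core}$. It differs from the stationary core by a small variation with $\dot\zeta,\dot\varepsilon\ge0$. Taylor's formula, the signs defining $\mathcal D$, and (∗) give $C_{\rm core}\ge C_\infty$. Since $C\ge C_{\rm core}$, the claim follows. □

We now define the matrices that govern the motion, all evaluated at $(u(x),0,0)$.

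- $S$ is the Hessian of $C$ in $u$.
- $D$ is diagonal. Its entry for a parameter $z$ is the denominator of its rule (2) divided by $\eta z$.
- $T=D+L$, where $L$ keeps the block of $S$ with rows in $\mathbf H$ and columns in $\mathbf W$, and is zero elsewhere.
- $U$ is the derivative of $(x,s)\mapsto s\cdot u(x)$ at $s=0$, and $G=U^TTU$.

Let $\mathcal V$ be the space of variations of $u$ that vanish at the three normalized entries and at the first entries of the input rows. The map $U$ is injective, and its range is complementary to $\mathcal V$.

**Lemma 3.** *If $\mathcal N$ is small enough, then for all $x\in Q_2$ the matrix $S$ is positive semidefinite with kernel $\operatorname{range}U$, and $T+T^T-S$ is positive definite. In particular, $G+G^T$ is positive definite.*

*Proof:* All points $s\cdot u(x)$ are stationary in $u$, so $SU=0$ throughout $\mathcal N$. By continuity it suffices to check, at $(\mathbf V^0,\mathbf 1)$, that $S$ is positive on $\mathcal V$ and that $T+T^T-S$ is positive definite.

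There $S=\sum d''\,\dot{\hat v}_{fn}^{\,2}$. A null vector in $\mathcal V$ vanishes on the core by (∗), then on the input rows, and then on each attached vector in turn.

Next, $T+T^T-S$ is $2D$ minus the two diagonal blocks of $S$. On an edge with value $y$, the Cauchy–Schwarz inequality gives

$$(h\cdot\dot w)^2\le y\sum_k h_k\dot w_k^2/w_k,$$

and likewise with $w$ and $h$ exchanged. Only components contributing to $y$ are included. Summing over the edges and using (3) proves the claim. □

Let $\ell=(0,\dots,0,1,1,0)^T\in\mathbb R^{m+3}$, and let $[\cdot]_x$ select the first $m$ coordinates. By lemma 3, $\ell^TG^{-1}\ell>0$. We call

$$Y(x)=-\frac{[G^{-1}\ell]_x}{\ell^TG^{-1}\ell}\tag{5}$$

the *drift* of the pattern.

**Proposition 1** (the drift can be prescribed)**.** *Let $X$ be a polynomial vector field, $r\ge1$ and $\delta>0$. For every sufficiently large $M$ there is an admissible pattern such that $\|MY-X\|_{C^r(Q_2)}<\delta$ for all data and weights close enough to $(\mathbf V^0,\mathbf 1)$.*

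*Proof:* By smooth dependence it suffices to work at $(\mathbf V^0,\mathbf 1)$. Put $\kappa=d'_+(1|1)/\eta$ and $\theta=d''(1|1)/\kappa\in(0,2)$.

The matrix $G$ is a sum over edges. Consider an edge within one part whose value is 1. Along $\operatorname{range}U$ we have $w\cdot\dot h=-h\cdot\dot w$. The contribution of this edge is therefore symmetric, with quadratic form

$$\kappa\Big\{\sum_k w_kh_k\Big[\Big(\frac{\dot w_k}{w_k}\Big)^2+\Big(\frac{\dot h_k}{h_k}\Big)^2\Big]-\theta\,(h\cdot\dot w)^2\Big\},\tag{6}$$

where terms with $w_kh_k=0$ are omitted.

Take $w=(q,q)$ and $h=(\pi,1-\pi)/q$ in the first part, with $q$ and π functions of $x$. Vary $x$ and $s_1$, and write $\lambda=\dot q/q$. The relative variations of $w_1,w_2,h_1,h_2$ are

$$\lambda+\dot s_1,\qquad\lambda,\qquad\frac{\dot\pi}{\pi}-\lambda-\dot s_1,\qquad-\frac{\dot\pi}{1-\pi}-\lambda.$$

Hence (6) becomes

$$\kappa\Big\{(2-\theta)\lambda^2+\frac{\dot\pi^2}{\pi(1-\pi)}+2\dot s_1\big[(2-\theta)\pi\lambda-\dot\pi\big]+(2\pi-\theta\pi^2)\dot s_1^2\Big\}.\tag{7}$$

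Let $\varphi_i=2X_i(x)/(Mx_i)$, with $M$ so large that $|\varphi_i|<1/4$. For each $i$, use lemma 1 to attach the four columns $(\pi,1-\pi)/q$ given by

$$q=x_i,\quad\pi\in\{\tfrac14+\varphi_i,\ \tfrac34+\varphi_i\};\qquad\qquad q=1/x_i,\quad\pi\in\{\tfrac14-\varphi_i,\ \tfrac34-\varphi_i\}.$$

To each of the two pairs attach $J_1$ copies of the row $(q,q)$. When (7) is summed over the four types of edges, the terms $\dot s_1\dot\pi$ cancel. The other edges do not depend on $J_1$, so as $J_1\to\infty$,

$$\frac{G_{xx}}{4\kappa(2-\theta)J_1}\to\operatorname{diag}(x_i^{-2})+O(M^{-2}),\qquad\frac{G_{xs_1}}{4\kappa(2-\theta)J_1}\to\Big(\frac{\varphi_i}{x_i}\Big)_i.$$

All limits and error terms in this proof are in $C^r(Q_2)$. It follows that

$$\tfrac12G_{xx}^{-1}G_{xs_1}\to X/M+O(M^{-3}).\tag{8}$$

Moreover $G_{xs_2}=0$, since no edge involves both $x$ and $s_2$.

Finally, in each part attach $J_2$ copies of the row $(1,1)$ to the columns $e_1,e_2$. By (6), this adds $J_2\kappa(2-\theta)(\dot s_1^2+\dot s_2^2+2\dot s_3^2)$ to $G$. Write $G^{-1}\ell=(\xi_x,\xi_s)$. Then $\xi_x=-G_{xx}^{-1}G_{xs}\xi_s$, and $J_2\kappa(2-\theta)\xi_s\to(1,1,0)$ as $J_2\to\infty$. Thus $Y\to\frac12G_{xx}^{-1}G_{xs_1}$. In view of (8), it remains to choose $M$, then $J_1$, and then $J_2$ large enough. □

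The next proposition links the drift to the actual iterates. Let $Q\subset Q_1\subset Q_2$ be concentric closed balls with increasing radii and center $o$. A field $X$ *points inward* at $x$ if $X(x)\cdot(x-o)<0$.

**Proposition 2** (the predictions track an orbit)**.** *Let $(\mathbf V,\mathbf B)\in\mathcal D$ and $M>0$. Suppose that $\tilde X=MY$ points inward on $Q_2\setminus\operatorname{int}Q$ and has Lipschitz constant $L_0<M$ on $Q_2$. Let Φ be its flow. There is a nonempty open set $\mathcal O$ of positive initializations, and a continuous map $\mathbf Z_0\mapsto x^*$ from $\mathcal O$ onto $\operatorname{int}Q$, such that*

$$p_t=\Phi_{\tau_t}(x^*)+O(1/t),\qquad\tau_t=\frac{\log t}{M}+O(1),\qquad0<\tau_{t+1}-\tau_t=O(1/t).\tag{9}$$

*Along these runs, $C$ decreases strictly at each update, and the normalized state is within $O(1/t)$ of $(u(p_t),0,0)$.*

*Proof:* Write the $u$-coordinates of a normalized state as $u(x)+\nu$ with $\nu\in\mathcal V$. The seminorm $\|\nu\|_x=(\nu^TS(x)\nu)^{1/2}$ vanishes on $\operatorname{range}U$ and is a norm on $\mathcal V$. We consider states with

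$$\|\nu\|_x<\Lambda\varepsilon,\qquad0<\zeta<\varepsilon^2,\qquad\varepsilon\text{ small},\tag{10}$$

where Λ is fixed below. The predictions of such a state are $x+O(\varepsilon)$. Error terms are uniform over these states, and a superscript $+$ refers to the next normalized state.

*Step 1: one iteration.* Let $g=\nabla_u\partial_\varepsilon C$ at $(u(x),0,0)$. Under (10), $\nabla_uC=S\nu+\varepsilon g+O(\varepsilon^2)$. Let Δ be the increment of $u$ before normalization. We linearize (2), taking into account that $\mathbf H$ is updated with the new $\mathbf W$:

$$T\Delta=-S\nu-\varepsilon g+O(\varepsilon^2).\tag{11}$$

Normalization writes $u(x)+\nu+\Delta=s\cdot(u(x^+)+\nu^+)$. With $\xi=(x^+-x,s)=O(\varepsilon)$, this gives

$$\nu+\Delta=U\xi+\nu^++O(\varepsilon^2),\qquad\varepsilon^+=\varepsilon\,e^{\ell^T\xi}.\tag{12}$$

*Step 2: the bounds on ν and ζ persist.* For $\Delta_0=-T^{-1}S\nu$, the classical energy identity for Gauss–Seidel iterations reads

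$$\|\nu+\Delta_0\|_x^2=\|\nu\|_x^2-\Delta_0^T(T+T^T-S)\Delta_0.$$

By lemma 3 and compactness, $\|\nu+\Delta_0\|_x\le\rho\|\nu\|_x$ for some $\rho<1$. Equations (11) and (12) then yield

$$\|\nu^+\|_{x^+}\le\rho\|\nu\|_x+c_0\varepsilon+O(\varepsilon^2),$$

with $c_0$ independent of Λ. Fix $\Lambda>c_0/(1-\rho)$. Since $\varepsilon^+=\varepsilon(1+O(\varepsilon))$, the first bound in (10) is preserved. The second is preserved because $\nabla_\zeta C>0$, so each entry of ζ is multiplied by a positive factor that stays below a constant less than 1.

*Step 3: the slow variables.* By (4), $\partial_\varepsilon C=\mu e^{s_1+s_2}$ at $(s\cdot u(x),0,0)$, with μ independent of $x$. Hence $U^Tg=\mu\ell$. Multiply (11) by $G^{-1}U^T$, and use $U^TS=0$ and (12). With $P=G^{-1}U^TT$ we obtain

$$\xi+P(x^+)\nu^+-P(x)\nu=-\varepsilon\mu\,G^{-1}\ell+O(\varepsilon^2).$$

Define the corrected variables

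$$\tilde x=x+[P(x)\nu]_x,\qquad\sigma=-\log\varepsilon-\ell^TP(x)\nu,\qquad\tau=(\sigma-\sigma_0)/M.$$

By (5) they satisfy

$$\sigma^+-\sigma=\varepsilon\mu\,\ell^TG^{-1}\ell+O(\varepsilon^2),\qquad\tilde x^+-\tilde x=(\tau^+-\tau)\tilde X(\tilde x)+O(\varepsilon^2).\tag{13}$$

Thus $\sigma^+-\sigma$ is positive and comparable to ε, which is itself comparable to $e^{-\sigma}$. In particular ε stays small.

The condition $\tilde x\in Q_1$ is also preserved. From $Q$ the step is too short to leave $Q_1$, and from $Q_1\setminus Q$ it reduces the distance to $o$. So the estimates hold for all $t$ if we start from (10) with $\tilde x_0\in\operatorname{int}Q_1$ and $\bar\varepsilon/2<\varepsilon_0<\bar\varepsilon$, for a small $\bar\varepsilon$. These conditions define an open set of positive initializations.

The increments of $e^{\sigma_t}$ lie between two positive constants. Hence $\varepsilon_t$ is comparable to $1/(t+1/\bar\varepsilon)$. This gives the claims about $\tau_t$ and about the normalized state.

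*Step 4: shadowing.* Extend $\tilde X$ to $\mathbb R^m$ by composing it with the projection onto $Q_2$, which preserves $L_0$. By (13),

$$\tilde x_{j+1}=\Phi_{\tau_{j+1}-\tau_j}(\tilde x_j)+O(\varepsilon_j^2).$$

For $j\ge t$, the number $\varepsilon_j$ is comparable both to $\varepsilon_te^{-M(\tau_j-\tau_t)}$ and to $\tau_{j+1}-\tau_j$. Grönwall's inequality for the backward flow gives

$$\big|\Phi_{\tau_t-\tau_{j+1}}(\tilde x_{j+1})-\Phi_{\tau_t-\tau_j}(\tilde x_j)\big|\le c\,e^{L_0(\tau_j-\tau_t)}\varepsilon_j^2\le c'\varepsilon_t\,e^{-(M-L_0)(\tau_j-\tau_t)}(\tau_{j+1}-\tau_j).$$

Since $M>L_0$, the sum over $j\ge t$ is $O(\varepsilon_t)$. Taking $t=0$ shows that $x^*=\lim_j\Phi_{-\tau_j}(\tilde x_j)$ exists. The convergence is uniform, so $x^*$ depends continuously on the initialization. For general $t$ we get $|\tilde x_t-\Phi_{\tau_t}(x^*)|=O(\varepsilon_t)$, which proves (9).

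Let $\mathcal O$ consist of the initializations above for which $x^*\in\operatorname{int}Q$. To see that every $y\in\operatorname{int}Q$ occurs, fix $\varepsilon_0$, $\zeta_0$ and $\nu_0=0$. Let $x_0$ range over a concentric closed ball strictly between $Q$ and $Q_1$. Since $x^*=x_0+O(\bar\varepsilon)$, the map $x_0\mapsto y+x_0-x^*$ sends this ball into itself. Brouwer's theorem gives a fixed point, at which $x^*=y$.

*Step 5: strict decrease.* Consider an update of $\mathbf W$, with increments $\Delta_u$ and $\Delta_\zeta$. Its gradient in the $u$-entries is $-(D_W+o(1))\Delta_u$, where $D_W$ is the corresponding block of $D$ and $o(1)\to0$ as $\bar\varepsilon\to0$. Also $\Delta_\zeta<0$, while $\nabla_\zeta C$ is bounded below by a positive constant. Taylor's formula bounds the change of $C$ by

$$-\Delta_u^T\big(D_W-\tfrac12S_{WW}-o(1)\big)\Delta_u-(c-o(1))|\Delta_\zeta|$$

with $c>0$. This is negative by lemma 3. The same argument applies to $\mathbf H$. □

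Propositions 1 and 2 combine into our main result.

**Theorem 1** (monotone MU rules realize arbitrary dynamics)**.** *Let assumption A hold. Let $X$ be a smooth vector field on a closed ball $Q\subset(0,\infty)^m$ that points inward on the boundary, and let $r\ge1$ and $\delta>0$. There exist a pattern Ω, $m$ missing entries, a constant $M$, and a nonempty open set $\mathcal D$ of positive data and weights on Ω, containing pairs with unit weights, with the following property.*

*For every $(\mathbf V,\mathbf B)\in\mathcal D$ there are a field $\tilde X$ with $\|\tilde X-X\|_{C^r(Q)}<\delta$ and a nonempty open set of positive initializations with $K=2$ from which the rules (2) satisfy:*

*(i) the criterion decreases strictly to its infimum over positive factors, and the fitted values on Ω converge;*

*(ii) the predictions of the $m$ missing entries track an orbit of $\tilde X$ as in (9).*

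*The starting point of this orbit depends continuously on the initialization and takes every value in $\operatorname{int}Q$.*

*Proof:* Approximate $X$ in $C^r(Q)$ by a polynomial field. Choose $Q_2\subset(0,\infty)^m$ slightly larger than $Q$, so that this field points inward on $Q_2\setminus\operatorname{int}Q$. Apply proposition 1 with $M$ exceeding its Lipschitz constant by at least 1. With a small enough tolerance, $\tilde X=MY$ satisfies the hypotheses of proposition 2. That proposition and lemma 2 give all the claims. □

By (9), the accumulation points of $p_t$ form exactly the ω-limit set of $x^*$ under $\tilde X$.

**Corollary 1.** *Let assumption A hold, with $K=2$ and weights in $\{0,1\}$. Each of the following occurs for a suitable pattern and a nonempty open set of positive data, from a nonempty open set of positive initializations, while the criterion decreases strictly to its infimum.*

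*(a) For any prescribed $0<a<b$, a prediction stays bounded, with lower limit below $a$ and upper limit above $b$.*

*(b) A vector of predictions approaches a chaotic hyperbolic attractor and does not converge. For some of these initializations it accumulates on the whole attractor.*

*Proof:* We use the classical persistence theorem: a transitive hyperbolic attractor of a flow continues, under $C^1$-small perturbations of the field, to a nearby orbit-equivalent attractor [21].

For (a), take a planar field with an attracting hyperbolic cycle whose first coordinate ranges beyond both ends of $[a,b]$. For (b), embed the suspension of a hyperbolic toral automorphism in a ball of sufficiently high dimension, and extend it by contraction in the normal directions. This attractor has positive entropy, a dense orbit and no equilibrium.

In both cases extend the field to point inward on the boundary and apply theorem 1. Keep the initializations for which $x^*$ lies in the basin of the attractor. □

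Two components are needed in general. For $K=1$ and the usual Kullback–Leibler rule with $\eta=1$, the rules (2) are iterative proportional fitting of $\mathbf B$ to the margins of $[b_{fn}v_{fn}]$. These two matrices have the same support, so the fitted values converge to positive limits [22]. On a connected pattern each prediction is an alternating product of fitted values and their inverses along a path, and it converges too.

For particular data, the oscillation can also reach the observed entries.

**Theorem 2** (the fit itself need not converge)**.** *Let $d(v|y)=(v-y)^2/2$, $d'_+=y$, $d'_-=v$, $0<\eta<2$ and $K=2$. There are weights in $\{0,1\}$, positive data and a nonempty open set of positive initializations for which the criterion decreases strictly to its infimum, but the fitted values on Ω do not converge.*

*Proof:* We modify the construction for corollary 1(a), in which $x_1$ oscillates. Let $\gamma',\gamma''\in\mathbb R^3$ be orthonormal and orthogonal to $\mathbf 1$, and define the unit vector

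$$\gamma(x)=\frac{(1-x_1^2)\gamma'+2x_1\gamma''}{1+x_1^2}.$$

Before choosing $J_1$ and $J_2$, attach the three vectors $(2+\gamma_j,2-\gamma_j)/\sqrt2$ both as rows and as columns. Their products form the matrix $4\cdot\mathbf 1\mathbf 1^T+\gamma\gamma^T$. Observe these nine entries as well, with data $\frac{11}3\mathbf 1\mathbf 1^T+I$. On the core use the data constructed in lemma 2(b), and elsewhere the reference data, so that $u(x)$ is the reference vector.

The new data block has eigenvalues $12,1,1$. By the Eckart–Young theorem, its contribution to $C$ is at a global minimum at every $s\cdot u(x)$. This contribution therefore has zero gradient and a positive semidefinite Hessian that annihilates $\operatorname{range}U$. Its contribution to $T+T^T-S$ is also positive semidefinite, by the Cauchy–Schwarz argument of lemma 3, since $d''=1$ and $d'_+=y$ for any data.

Stationarity, the signs in lemma 2(b), global optimality and lemma 3 all remain valid, so the proof of proposition 2 applies. The matrix $G$ gains a term that does not depend on $J_1,J_2$ and does not involve $s_2$, so the limits in proposition 1 are unchanged. Finally, $x_1\mapsto\gamma\gamma^T$ is injective on $(0,\infty)$. Since $x_1$ has more than one accumulation point, so does the fitted block. □

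## 4. Conclusion

Monotonicity of MU rules is insensitive to the weights [4]. We have shown that, once some weights vanish, it does not control the long-run behavior of the predictions. Under assumption A, two components suffice for periodic or chaotic predictions on open sets of data and initializations, even when the criterion tends to its global infimum. The successive changes of the criterion and of these predictions tend to zero, so a stopping test based on them is eventually met. The value returned then depends on the stopping time and has no limit as that time grows.

In our examples the factors are unbounded: some other missing entries, between the two parts, grow like $1/\varepsilon_t$, that is, linearly in $t$. The results do not cover rules with a positive floor or a coercive penalty. It remains open how small an oscillating pattern can be, whether oscillation occurs for random patterns, and whether fully observed tensor models with loops can behave in the same way.
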